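\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Limits of Linear Gaussian Network Identification\\
with Arbitrarily Many Noisy Latent Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stable linear networks driven by white Gaussian inputs. Only the
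\emph{manifest} nodes are measured, and each has its own independent input. The
\emph{latent} nodes are unknown in number, arbitrarily connected, and noisy. We
determine exactly which direct interactions among the manifest nodes are compatible
with the data. If the manifest input variances are known, they form a matrix ball
centered at the auto-regressive estimate, with radii given by the residual covariance.
A finite-sample version of this ball remains valid for nonlinear and time-varying
latent dynamics. We also show that Geweke's measure of Granger causality determines
exactly how much latent influence on the source node is needed to make the causality
spurious. Next, we let the manifest inputs share an unknown variance, bound the
spectral norm of the network by $\rho<1$, and confine the latent noise levels to a
given range around the manifest one. The compatible set is then convex, and it is the
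limit of semidefinite programs whose size does not depend on the number of latent
nodes. If all nodes are equally noisy and at least two are measured, the smallest
worst-case error of any method is exactly $\rho^3/(2-\rho^2)$.
\end{abstract}

\section{Introduction}

Recordings of brains, cells and markets cover a small part of the underlying network.
The usual practice is to fit an auto-regressive (AR) model to the recorded signals and
read its coefficients as interactions. Nozari, Zhao and Cort\'es~\cite{NZC} asked how
sensitive this practice is to the unrecorded nodes. They proved that it is
asymptotically exact if those nodes receive no input and form a stable subnetwork. In
most applications, however, unrecorded nodes are as noisy as recorded ones, and their
noise can create and cancel AR coefficients. One then needs to know which conclusions
survive. This paper answers that question with necessary and sufficient conditions,
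without restricting the number of latent nodes or their topology.

\subsubsection*{Literature review}
Most work on noisy latent nodes looks for structure that restores uniqueness. Sparse
plus low-rank methods~\cite{JS,ZS} require few latent nodes. The work~\cite{GZGJS}
allows at most as many latent as manifest nodes. For generic parameters, it identifies
the direct interactions if the noise is non-Gaussian, and reduces them to finitely many
candidates if no manifest node affects a latent one. Symmetric networks are treated
in~\cite{MSS,CWS}. Spectral factorization is used in~\cite{HYG} to study networks of
minimal order with a given output spectrum, and~\cite{Ty} applies the expansion
of~\cite{NZC} to noiseless hidden leaders. The closest sensitivity result that we know
is~\cite[Prop.~1]{SEKZ}. It bounds the bias of the AR coefficients for acyclic latent
subnetworks, in terms of the latent weights and noise level, and has no converse.

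Our viewpoint is that of partial identification. For a single edge, our bound has the
form of the omitted-variable bound for static regression in~\cite{CH}, where one also
finds the idea of reporting the confounding needed to overturn a conclusion. Sharp
bounds from spectral inequalities appear in~\cite{PW}, for variance decompositions with
an external instrument. Our main tools are classical: the matrix Schwarz--Pick
lemma~\cite{FF}, the construction of a contraction from the Gram matrix of its
orbits~\cite{Ag,HMP}, and the Kantorovich--Wielandt inequality~\cite{HJ}. To our
knowledge, what is new is that they describe the latent-node problem without loss.

\subsubsection*{Statement of contributions}
The networks below are stable, with white Gaussian inputs, and each manifest input is
independent of all other inputs.

Our first contribution assumes nothing more about the latent nodes. Let the manifest
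inputs have unit variance, as in~\cite{NZC}, and let $\hat A_0$ and $\Sigma$ be the
leading coefficient and residual covariance of the limiting AR model. The compatible
matrices of direct interactions are exactly
\[
 \hat A_0+(\Sigma-I)^{1/2}\,\Gamma\,(I-\Sigma^{-1})^{1/2},\qquad \|\Gamma\|\le1
\]
(Theorem~\ref{th:ball}). Hence the AR estimate has the smallest worst-case error in
every norm, and the hypotheses of~\cite{NZC} are essentially necessary for uniqueness.
We also find the exact input variance of a source node above which the data prove the
existence of a causal path (Theorem~\ref{th:granger}).

Our second contribution lets the manifest inputs share an unknown variance. It assumes
$\|A\|\le\rho<1$ and a range of relative latent noise levels that contains one. We show
that the identification problem is then convex, and we describe it exactly by linear
matrix inequalities, allowing countably many latent nodes (Theorem~\ref{th:convex}).
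For equal noise levels and at least two manifest nodes, the minimax error is
$\rho^3/(2-\rho^2)$, and a rescaled AR estimate attains it (Theorem~\ref{th:minimax}).

Our third contribution turns both descriptions into confidence sets. The first needs a
crude bound on the direct interactions and allows nonlinear, time-varying or unstable
latent dynamics (Theorem~\ref{th:data1}). The second is optimal for each network of its
class, up to a factor in the data length that is quadratic in the number of manifest
nodes and logarithmic otherwise (Theorem~\ref{th:data2}).

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^*$ for the conjugate
transpose, $\preceq$ for the semidefinite order, and $e_p$ for the $p$-th unit vector.
The variable $\lambda$ is the unit delay. A function of $\lambda$ is \emph{stable} if it
is real rational with no pole in $|\lambda|\le1$. Inequalities between such functions,
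and the norm $\|\cdot\|_\infty$, refer to the unit circle.

\section{Problem formulation}

We study the network
\begin{equation}\label{eq:net}
 x(k+1)=Ax(k)+u(k),\qquad y(k)=Cx(k),\qquad
 A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
 C=\begin{bmatrix}I_{n_m}&0\end{bmatrix}.
\end{equation}
The first $n_m$ nodes are manifest and the others are latent. We split $x=(x_m,x_l)$ and
$u=(u_m,u_l)$ accordingly. The entry $A_{11}(q,p)$ is the direct effect of $p$ on $q$.

\begin{assumption}\label{as:main}
The matrix $A$ is Schur stable and $\{x\}$ is stationary. The inputs are i.i.d.\
zero-mean Gaussian with covariance $Q=\diag(D,Q_l)$, where $D\succ0$ is diagonal and
$Q_l\succeq0$. The spectral density of $\{y\}$ is positive definite.
\end{assumption}

Write $C(I-\lambda A)^{-1}=[H\ \ M]$ with $H$ square. Then $\lambda H$ is the manifest
transfer function of~\cite{NZC}, and $H=I+\lambda A_{11}+O(\lambda^2)$. With
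$R_k=\mathbb E[y(t+k)y(t)^T]$, the spectral density is
\begin{equation}\label{eq:phi}
 \Phi=\sum_{k\in\mathbb Z}R_k\lambda^k=HDH^*+MQ_lM^*.
\end{equation}
Taking a Schur complement gives
\begin{equation}\label{eq:det}
 \det H=\det(I-\lambda A_{22})/\det(I-\lambda A).
\end{equation}
Thus $\Phi\succ0$ holds automatically if $Q_l\succ0$ or if $A_{22}$ is Schur stable.

We use the canonical factorization $\Phi=W\Sigma W^*$, in which $W$ and $W^{-1}$ are
stable, $W(0)=I$, and $\Sigma\succ0$. It exists and is unique for every positive
definite rational spectral density, and $\log\det\Sigma$ is the mean of $\log\det\Phi$
on the circle~\cite{HD}. The expansion $W^{-1}=I-\sum_{i\ge0}\hat A_i\lambda^{i+1}$
gives the AR model
\[
 y(k+1)=\sum_{i\ge0}\hat A_i\,y(k-i)+e(k),\qquad \mathbb E[e(k)e(k)^T]=\Sigma .
\]
Least-squares auto-regressive (LSAR) estimates converge to $\hat A_i$ and $\Sigma$ as
first the data length and then the order grow. Indeed, $\{y\}$ is ergodic, its
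finite-order predictors converge in mean square, and $\Phi$ is bounded below.

The law of $\{y\}$ is determined by $\Phi$. We call a network of any size
\emph{compatible} if it satisfies Assumption~\ref{as:main} and has the same $\Phi$ as
the true one.

\begin{problem}[Sharp identification of the manifest interactions]\label{prob}
Given prior information on the network, find all values that $A_{11}$ takes on the
compatible networks that agree with this information, and estimate this set from data.
\end{problem}

\section{Identification without prior knowledge of the latent nodes}\label{sec:free}

In this section the prior information concerns only the manifest input variances. We
first show that the obvious consequence of~\eqref{eq:phi} is the only constraint on $H$.

\begin{lemma}[Realization by a network]\label{le:real}
Let $H$ be stable with $H(0)=I$, and let $D\succ0$ be diagonal. Some compatible network
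has these $H$ and $D$ if and only if $HDH^*\preceq\Phi$. One can take $Q_l$ diagonal,
and $Q_l=I$ if $HDH^*\prec\Phi$.
\end{lemma}
\begin{proof}
Necessity follows from~\eqref{eq:phi}. For sufficiency, choose a real polynomial $a$,
with $a(0)=1$ and no zero in $|\lambda|\le1$, such that $aH$ and $aW$ are polynomial.
Let $\nu$ exceed the degrees of $a$, $aH$ and $aW$. The space
\[
 \mathcal V=\{p/a:\ p\in\R^{n_m}[\lambda],\ \deg p\le\nu\}
\]
is invariant under the backward shift $f\mapsto(f-f(0))/\lambda$. Since $H(0)=I$, the
columns of $H$ followed by those of $M=a^{-1}[\lambda I\ \cdots\ \lambda^\nu I]$ form a
basis of $\mathcal V$. Let $A$ be the matrix of the shift in this basis. Evaluation at
zero has matrix $C=[I\ \ 0]$, so $CA^i$ extracts the $i$-th Taylor coefficient and
$C(I-\lambda A)^{-1}=[H\ \ M]$. An eigenvector of the shift with eigenvalue $\mu$ has
the form $w/(1-\mu\lambda)$. It has no pole in the closed disk, so $A$ is Schur stable.

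The function $|a|^2(\Phi-HDH^*)-\eps\nu I$ is a trigonometric polynomial of degree less
than $\nu$ with real coefficients. It is positive semidefinite for $\eps=0$, and for
some $\eps>0$ in the strict case. By the matrix Fej\'er--Riesz theorem~\cite{Ro}, it
equals $PP^*$ for some $P=\sum_{i<\nu}P_i\lambda^i$. Stack the $P_i$ in a block column
$B$. Then $MB=\lambda P/a$ and $MM^*=\nu|a|^{-2}I$, so
\[
 M(BB^*+\eps I)M^*=\Phi-HDH^*.
\]
Multiplying by $|a|^2$ and taking real parts of coefficients, we may replace $BB^*$ by
its real part. Hence $Q_l=\mathrm{Re}(BB^*)+\eps I$ gives a compatible network. A change
of latent coordinates preserves $H$, $D$ and $\Phi$. It can make $Q_l$ diagonal, and
equal to $I$ if $\eps>0$.
\end{proof}

Some prior information is therefore indispensable: if $D$ may be arbitrarily small,
every matrix $A_{11}$ is compatible. The main result of this section adopts the
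normalization $D=I$ of~\cite{NZC}. Any known $D$ reduces to it by rescaling the signals.

\begin{theorem}[The compatible direct interactions form a matrix ball]\label{th:ball}
Let the true network satisfy Assumption~\ref{as:main} with $D=I$. Then
$\Sigma\succeq I$, and over the compatible networks with $D=I$:
\begin{enumerate}
\item[(i)] $H$ ranges exactly over the products $WF$ with $F$ stable, $F(0)=I$ and
$FF^*\preceq\Sigma$;
\item[(ii)] $A_{11}$ ranges exactly over
\begin{equation}\label{eq:ball}
 \mathcal B=\big\{\hat A_0+(\Sigma-I)^{1/2}\,\Gamma\,(I-\Sigma^{-1})^{1/2}:\
 \Gamma\in\R^{n_m\times n_m},\ \|\Gamma\|\le1\big\};
\end{equation}
\item[(iii)] if $\Sigma\succ I$, every point with $\|\Gamma\|<1$ is attained by a
network with $Q=I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{le:real} with $F=W^{-1}H$. Since
$W=I+\lambda\hat A_0+O(\lambda^2)$, the coefficient of $\lambda$ in $F$ is
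$\Delta=A_{11}-\hat A_0$. For $a,b\in\R^{n_m}$, the first two Taylor coefficients of
$(b^T+\lambda a^T)F$ are $b^T$ and $a^T+b^T\Delta$. Parseval's identity and
$FF^*\preceq\Sigma$ give
\[
 \|b\|^2+\|a+\Delta^Tb\|^2\le b^T\Sigma b+a^T\Sigma a .
\]
By Lemma~\ref{le:alg} in the appendix, $\Sigma\succeq I$ and $A_{11}\in\mathcal B$.

Conversely, fix $\|\Gamma\|\le1$. Put $S_0=\Sigma^{-1/2}$, $E=(I-\Sigma^{-1})^{1/2}$ and
\[
 S(\lambda)=S_0+\lambda E\Gamma(I+\lambda S_0\Gamma)^{-1}E,\qquad
 O=\begin{bmatrix}S_0&E\\E&-S_0\end{bmatrix}.
\]
The matrix $O$ is symmetric and orthogonal. For $|\lambda|<1$, any $w$, and
$\xi=(I+\lambda S_0\Gamma)^{-1}Ew$, we have
\begin{equation}\label{eq:energy}
 \begin{bmatrix}Sw\\ \xi\end{bmatrix}=O\begin{bmatrix}w\\ \lambda\Gamma\xi\end{bmatrix},
 \qquad\text{so}\qquad
 \|Sw\|^2=\|w\|^2-\|\xi\|^2+\|\lambda\Gamma\xi\|^2\le\|w\|^2 .
\end{equation}
Thus $S$ is rational and bounded by one in the open disk. It is therefore stable, with
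$\|S\|_\infty\le1$. The function $F=\Sigma^{1/2}S$ satisfies the conditions in (i), and
its coefficient of $\lambda$ is $(\Sigma-I)^{1/2}\Gamma E$. This proves (ii).

If $\Sigma\succ I$ and $\|\Gamma\|<1$, then~\eqref{eq:energy} also holds on the circle,
and $\xi\ne0$ whenever $w\ne0$. Hence $FF^*\prec\Sigma$, and Lemma~\ref{le:real} gives
(iii).
\end{proof}

The ranges in (i) and (ii) are the same if one knows only that $D\succeq I$, because
then $HH^*\preceq HDH^*$.

\begin{corollary}[Optimality of the AR estimate]\label{co:edge}
In the setting of Theorem~\ref{th:ball}, the following hold.
\begin{enumerate}
\item[(i)] The compatible values of $A_{11}(q,p)$ fill the interval with center
$\hat A_0(q,p)$ and radius
\begin{equation}\label{eq:edge}
 \sqrt{(\Sigma_{qq}-1)\big(1-(\Sigma^{-1})_{pp}\big)} .
\end{equation}
\item[(ii)] In every norm, $\hat A_0$ minimizes the largest error over $\mathcal B$.
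\item[(iii)] The matrix $A_{11}$ is uniquely determined if and only if $A_{22}$ is Schur
stable and the latent inputs do not reach the manifest nodes, that is, $MQ_lM^*=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) holds because $a^T\Gamma b$ ranges over $[-\|a\|\|b\|,\|a\|\|b\|]$. Part (ii)
follows from the triangle inequality and the symmetry of $\mathcal B$ about $\hat A_0$.
For (iii), $\mathcal B$ is a point exactly when $\Sigma=I$. In that case Parseval's
identity forces $F=I$, so $H=W$, and the two conditions follow from~\eqref{eq:det}
and~\eqref{eq:phi}. Conversely, they make $\Phi=HH^*$ the canonical factorization, so
$\Sigma=I$.
\end{proof}

\begin{remark}[Stable latent subnetworks]\label{re:stable}
Unlike~\cite{NZC}, Theorem~\ref{th:ball} does not require $A_{22}$ to be Schur stable.
By~\eqref{eq:det}, this requirement adds the condition $\det F\ne0$ on the closed disk,
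which is preserved by $F(\lambda)\mapsto F(-\lambda)$. The resulting subset of
$\mathcal B$ is thus still symmetric about $\hat A_0$, and the AR estimate remains
optimal. The subset contains all points with $\|\Gamma\|<\|\Sigma\|^{-1/2}$. Indeed, if
$Sw=0$, applying $O$ to~\eqref{eq:energy} gives $w=E\xi$ and
$(S_0+\lambda\Gamma)\xi=0$, so $w=0$. We do not determine this subset exactly.
\end{remark}

The direct interactions are known accurately when $\Sigma$ is close to $I$. The
$H_\infty$ guarantee of~\cite{NZC} has no such robustness.

\begin{corollary}[Loss of $H_\infty$ identification]
In the setting of Theorem~\ref{th:ball}, let $\Sigma\succ I$. Every stable estimate of
$H$ has $H_\infty$ error at least $\|\Phi\|_\infty^{1/2}$ on some compatible network
with $D=I$. The zero estimate never has a larger error.
\end{corollary}
\begin{proof}
Let $\lambda_0$ maximize $\|\Phi\|$ on the circle and let $c=\mathrm{Re}\,\lambda_0$. Put
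$b=\lambda$ if $\lambda_0=\pm1$, and $b=\lambda(\lambda-c)/(1-c\lambda)$ otherwise. Then
$b$ is stable, $b(0)=0$, $|b|=1$ on the circle, and $b(\lambda_0)\in\{1,-1\}$. Since
$S_0$ is symmetric with $\|S_0\|<1$, both functions
$F_\pm=\Sigma^{1/2}(S_0\pm bI)(I\pm bS_0)^{-1}$ satisfy Theorem~\ref{th:ball}(i). They
give the two opposite values $\pm W(\lambda_0)\Sigma^{1/2}$ for $H(\lambda_0)$, each of
norm $\|\Phi\|_\infty^{1/2}$. The last claim follows from $HH^*\preceq\Phi$.
\end{proof}

We next ask whether a manifest node $p$ affects a nonempty set $T$ of other manifest
nodes through any path at all. Here only the input variance of $p$ matters. Let $J\ni p$
be the set of manifest nodes outside $T$. Take the canonical factorization
\[
 \Psi=\Phi_{JJ}-\Phi_{JT}\Phi_{TT}^{-1}\Phi_{TJ}=\tilde W\tilde\Sigma\tilde W^*,
 \qquad\text{and set}\qquad d^\star=1/(\tilde\Sigma^{-1})_{pp}.
\]

\begin{theorem}[When Granger causality can be spurious]\label{th:granger}
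Under Assumption~\ref{as:main}, the following hold.
\begin{enumerate}
\item[(i)] Every compatible network with $D_{pp}>d^\star$ has a directed path from $p$
to $T$.
\item[(ii)] For each $d\in(0,d^\star)$, some compatible network with $D_{pp}=d$ has no
such path.
\item[(iii)] If $J=\{p\}$, then $d^\star=e^{-\mathsf F}/(\Sigma^{-1})_{pp}$. Here
$\mathsf F=\log(\det\bar\Sigma/\det\Sigma_{TT})$ is Geweke's measure of Granger
causality from $p$ to $T$~\cite{Ge}, and $\bar\Sigma$ is the residual covariance of the
AR model of $y_T$ alone.
\end{enumerate}
\end{theorem}
\begin{proof}
If $h$ is a column with $h_T=0$, then
\begin{equation}\label{eq:col}
 h^*\Phi^{-1}h=h_J^*\Psi^{-1}h_J=\|\tilde\Sigma^{-1/2}\tilde W^{-1}h_J\|^2 .
\end{equation}
(i) If there is no path, $h=He_p$ has $h_T=0$. From $D_{pp}hh^*\preceq\Phi$ we get
$D_{pp}h^*\Phi^{-1}h\le1$. The vector on the right of~\eqref{eq:col} is analytic on the
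closed disk. The maximum principle at $\lambda=0$ gives $D_{pp}\le d^\star$.

(ii) Take $H=\diag(\tilde W,I)$ with respect to $(J,T)$, and $h=He_p$.
By~\eqref{eq:col}, $d\,h^*\Phi^{-1}h=d/d^\star<1$. Hence $HDH^*\prec\Phi$ if $D_{pp}=d$
and the other entries of $D$ are small. Lemma~\ref{le:real} gives a compatible network
with $Q_l=I$. The span of the vectors $A^ie_j$, $i\ge0$, $j\in J$, is $A$-invariant and
has zero $T$-coordinates. It is the sum of $\mathrm{span}\{e_j:j\in J\}$ and a subspace
of the latent coordinates. A rotation of the latent coordinates makes it a coordinate
subspace. No edge leaves the corresponding set of nodes, which contains $p$ and avoids
$T$.

(iii) Here $\Psi=\det\Phi/\det\Phi_{TT}$. Averaging logarithms over the circle gives
$d^\star=\det\Sigma/\det\bar\Sigma$. Finally,
$\det\Sigma=\det\Sigma_{TT}/(\Sigma^{-1})_{pp}$.
\end{proof}

The identity in (iii) is Geweke's~\cite{Ge}, and parts (i) and (ii) give it a causal
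meaning. The variance of $y_p(k)$ given the manifest past and the other current signals
is $1/(\Sigma^{-1})_{pp}$. The share of it not accounted for by the node's own input is
$1-D_{pp}(\Sigma^{-1})_{pp}$. If this share is below $1-e^{-\mathsf F}$, the observed
causality reflects a real path. If it is above, latent nodes can explain all of it.

\section{Convexity of identification under a gain bound}\label{sec:gain}

We now let the noise level be unknown and use structural information instead. Fix
$\rho\in(0,1)$ and $0\le\chi_-\le1\le\chi_+<\infty$. Let $\Nc$ be the class of networks
with
\begin{equation}\label{eq:class}
 \|A\|\le\rho,\qquad D=\sigma^2I,\qquad
 \chi_-\sigma^2I\preceq Q_l\preceq\chi_+\sigma^2I\qquad\text{for some }\sigma>0 .
\end{equation}
We allow countably many latent nodes, with $A$ and $Q$ acting on $\ell_2$. With
$\kappa=\chi_+/(1-\rho^2)$, every network in $\Nc$ satisfies
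\begin{equation}\label{eq:cov}
 R_k=\sum_{t\ge0}CA^{t+k}Q(A^T)^tC^T,\qquad \|R_k\|\le\kappa\sigma^2\rho^k,\qquad
 R_0\succeq\sigma^2I\qquad(k\ge0).
\end{equation}

Matching these covariances is a system of equations of unbounded degree in a matrix of
unknown size. We change variables. For $\tau\in\{1,2,\dots,\infty\}$, let $K$ and $L$ be
symmetric matrices with $n_m\times n_m$ blocks indexed by the integers
$0\le i,j\le\tau$. Consider the constraints
\begin{equation}\label{eq:lmi}
\begin{gathered}
 K\succeq0,\qquad K_{00}=I,\qquad
 [K_{i+1,j+1}]_{i,j<\tau}\preceq\rho^2[K_{ij}]_{i,j<\tau},\\
 \chi_-K\preceq L\preceq\chi_+K,\qquad L_{i0}=K_{i0}\ \text{ for all }i .
\end{gathered}
\end{equation}
For $\tau=\infty$, the inequalities are imposed on all finite sections.

\begin{lemma}[Lossless change of variables]\label{le:lift}
The pair $(K,L)$ satisfies~\eqref{eq:lmi} if and only if, for some network in $\Nc$,
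\[
 K_{ij}=CA^i(A^T)^jC^T,\qquad L_{ij}=\sigma^{-2}CA^iQ(A^T)^jC^T .
\]
This network can be chosen with any $\sigma>0$ and at most $n_m\tau$ latent nodes.
\end{lemma}
\begin{proof}
A network in $\Nc$ has $AA^T\preceq\rho^2I$,
$\chi_-I\preceq\sigma^{-2}Q\preceq\chi_+I$ and $QC^T=\sigma^2C^T$. These
give~\eqref{eq:lmi}.

Conversely, $K\succeq0$ is a Gram matrix. Thus $K_{ij}=V_i^TV_j$, where the columns of
the $V_i$ span a dense subspace of a real Hilbert space of dimension at most
$n_m(\tau+1)$. The columns of $V_0$ are orthonormal. Complete them to an orthonormal
basis, in which $V_0=C^T$. The third constraint says that
\[
 \sum_{i<\tau}V_ic_i\ \longmapsto\ \sum_{i<\tau}V_{i+1}c_i
\]
is well defined on finite sums and has norm at most $\rho$. Extend it by continuity, and
by zero on the orthogonal complement of its domain. Call the result $A^T$. Then
$\|A\|\le\rho$ and $V_i=(A^T)^iC^T$.

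Since $0\preceq\chi_-K\preceq L\preceq\chi_+K$, the matrix $L$ defines a bounded
symmetric form on the same space. So $L_{ij}=V_i^T\bar QV_j$ with
$\chi_-I\preceq\bar Q\preceq\chi_+I$. The last constraint gives
$V_i^T(\bar Q-I)V_0=0$ for all $i$, that is, $\bar QC^T=C^T$. Hence $Q=\sigma^2\bar Q$
is block diagonal and satisfies~\eqref{eq:class}.
\end{proof}

In these variables $A_{11}=K_{10}$, and the covariances are linear in $L$. Given matrices
$\tilde R_k$ and a tolerance $\eps$, define
\begin{equation}\label{eq:sdp}
 \Sc_\tau(\tilde R,\eps)=\Big\{K_{10}:\ \eqref{eq:lmi}\text{ holds},\ \theta\ge0,\
 \Big\|\sum_{t=0}^{\tau-k}L_{t+k,t}-\theta\tilde R_k\Big\|\le\eps
 \text{ for }0\le k\le\tau\Big\}.
\end{equation}
The variable $\theta$ stands for $\sigma^{-2}$. For finite $\tau$, finding the extreme
values of an edge weight over this set is a semidefinite program with
$O(n_m^2\tau^2)$ variables.

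Let $\Ic(\eps)$ be the set of matrices $A_{11}'$ of the networks in $\Nc$ whose
covariances and noise level satisfy $\|R'_k-R_k\|\le\eps\sigma'^2$ for all $k$. The
answer to Problem~\ref{prob} for the class $\Nc$ is $\Ic(0)$.

\begin{theorem}[Semidefinite description of the compatible set]\label{th:convex}
Let the true network belong to $\Nc$.
\begin{enumerate}
\item[(i)] For $0\le\eps<1$, we have $\Ic(\eps)=\Sc_\infty(R,\eps)$. This set is convex
and compact, and it converges to $\Ic(0)$ in Hausdorff distance as $\eps\to0$.
\item[(ii)] Let $\tau$ be finite, let $\kappa\rho^\tau\le\eps\le1/(10\kappa)$, and let
$\|\tilde R_k-R_k\|\le\eps\sigma^2$ for $0\le k\le\tau$. Then
\[
 \Ic(0)\subseteq\Sc_\tau(\tilde R,2\kappa\eps)\subseteq\Ic(5\kappa\eps).
\]
The second inclusion is realized by networks with at most $n_m\tau$ latent nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:lift}, every solution of~\eqref{eq:lmi} has $\|K_{ij}\|\le\rho^{i+j}$,
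$\|L_{ij}\|\le\chi_+\rho^{i+j}$ and $I\preceq\sum_tL_{tt}\preceq\kappa I$. In
particular, a tolerance below one in~\eqref{eq:sdp} forces $\theta>0$.

(i) The equality follows from Lemma~\ref{le:lift} and~\eqref{eq:cov}, with
$\sigma'^2=1/\theta$. The constraints are convex in $(K,L,\theta)$. Each coordinate is
bounded, since $\theta\|R_0\|\le\kappa+1$, and the series in~\eqref{eq:sdp} converge
uniformly. The feasible triples therefore form a compact set in the product topology.
As $\eps\to0$, these sets decrease to the one for $\eps=0$. Their images under
$(K,L,\theta)\mapsto K_{10}$ thus converge to $\Ic(0)$.

(ii) For $k\le\tau$, the terms of $\sum_{t\ge0}L_{t+k,t}$ omitted in~\eqref{eq:sdp} have
total norm at most $\kappa\rho^{2\tau-k+2}\le\eps$. Take a network in $\Nc$ with $R'=R$
and put $\theta=1/\sigma'^2$. By~\eqref{eq:cov}, $\theta\sigma^2\le\kappa$. Its mismatch
in~\eqref{eq:sdp} is thus at most $\eps+\kappa\eps\le2\kappa\eps$, which gives the first
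inclusion.

For the second, take a feasible $(K,L,\theta)$ and the network of Lemma~\ref{le:lift}
with $\sigma'^2=1/\theta$. From
$\theta\sigma^2(1-\eps)\le\theta\|\tilde R_0\|\le\kappa+2\kappa\eps$ we get
$\theta\sigma^2\le2\kappa$. For $k\le\tau$, adding the truncation, tolerance and data
errors gives
\[
 \theta\|R'_k-R_k\|\le\eps+2\kappa\eps+2\kappa\eps\le5\kappa\eps .
\]
For $k>\tau$, \eqref{eq:cov} gives
$\theta\|R'_k-R_k\|\le(1+2\kappa)\kappa\rho^k\le3\kappa\eps$.
\end{proof}

\begin{remark}[Indirect interactions and correlated inputs]
The block $K_{i0}=CA^iC^T$ is the total effect after $i$ steps, including the effect
mediated by latent nodes. Theorem~\ref{th:convex} holds, with the same proof, for any
finite list of these blocks with $i\le\tau$. Dropping the constraint $L_{i0}=K_{i0}$
gives the version of Lemma~\ref{le:lift} for arbitrarily correlated inputs with
$\chi_-\sigma^2I\preceq Q\preceq\chi_+\sigma^2I$.
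\end{remark}

We next find how large the compatible set can be when all nodes are equally noisy. Let
$\hat A_0^{(\tau)}$ be the coefficient of $y(k)$ in the best linear predictor of $y(k+1)$
from $y(k),\dots,y(k-\tau+1)$.

\begin{theorem}[Exact worst-case error]\label{th:minimax}
Let $n_m\ge2$, and consider all networks with $\|A\|\le\rho<1$ and $Q=\sigma^2I$.
Measure errors in $A_{11}$ in the spectral norm.
\begin{enumerate}
\item[(i)] The smallest worst-case error of any function of the law of $\{y\}$ is
$\rho^3/(2-\rho^2)$, whether or not $\sigma$ is known. For every $\tau\ge1$, it is
attained by $c\hat A_0^{(\tau)}$ with $c=4(1-\rho^2)/(2-\rho^2)^2$.
\item[(ii)] For every $\tau\ge1$, the worst-case error of $\hat A_0^{(\tau)}$ is
$\rho^3/(2\sqrt{1-\rho^2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The estimates are scale invariant, so take $\sigma=1$. Here $\kappa=1/(1-\rho^2)$ and
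$c=4\kappa/(1+\kappa)^2$. Let $P$ be the covariance of $x(k)$ given
$y(k-1),\dots,y(k-\tau+1)$. Then $I\preceq P\preceq\kappa I$, and
\[
 \hat A_0^{(\tau)}=CAPC^TP_{11}^{-1}=CA\begin{bmatrix}I\\X\end{bmatrix},\qquad
 X=P_{21}P_{11}^{-1}.
\]
Since $P^2\preceq(1+\kappa)P-\kappa I$, we have
\[
 I+X^TX=P_{11}^{-1}(P^2)_{11}P_{11}^{-1}
 \preceq(1+\kappa)P_{11}^{-1}-\kappa P_{11}^{-2}\preceq c^{-1}I .
\]
It follows that
\[
 \|\hat A_0^{(\tau)}-A_{11}\|\le\rho\sqrt{c^{-1}-1},\qquad
 \|c\hat A_0^{(\tau)}-A_{11}\|\le\rho\sqrt{(1-c)^2+c^2(c^{-1}-1)}=\rho\sqrt{1-c}.
\]
These are the two stated values.

For the lower bounds, take a directed chain of $\ell$ latent nodes with weights $\rho$.
Its last node feeds a pair $(p,l)$, with $p$ manifest and $l$ latent, through the weight
vector $\rho w$. The pair feeds a manifest node $q$ through $\rho z$. Here $w,z\in\R^2$
are unit vectors, and the other manifest nodes are isolated. Each layer feeds only the
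next, so $\|A\|=\rho$. The state of the pair is i.i.d.\ in time, with covariance
$\Pi=I+(s-1)ww^T$, where $s=\sum_{i=0}^\ell\rho^{2i}$. Choose
$w=(1,\sqrt s)/\sqrt{1+s}$. Then $\Pi e_1$ is proportional to $(2\sqrt s,\,s-1)$.

For $z=\pm(s-1,-2\sqrt s)/(s+1)$ we have $z^T\Pi e_1=0$. The signals $y_p$ and $y_q$ are
then independent white processes whose law does not depend on the sign. However,
$A_{11}(q,p)=\pm\rho(s-1)/(s+1)$. For $z=(0,1)$, we have $A_{11}(q,p)=0$ and
$\hat A_0^{(\tau)}(q,p)=\rho(s-1)/(2\sqrt s)$. As $\ell\to\infty$, $s\to\kappa$, and both
lower bounds follow.
\end{proof}

\section{Identification from finite data}

\subsection{A confidence set from the least-squares fit}

The ball~\eqref{eq:ball} has a finite-sample form that needs much less than
Assumption~\ref{as:main}. It relies on the fact that an effect passing through a latent
node takes at least two steps.

\begin{assumption}\label{as:gen}
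The signals satisfy $y(k+1)=A_{11}y(k)+v(k)+u_m(k)$, where $\|A_{11}\|\le\alpha$ for a
known $\alpha$. For some filtration $\{\Fc_k\}$, the vectors $y(k)$ and $v(k+1)$ are
$\Fc_k$-measurable, and $u_m(k)$ is standard Gaussian and independent of $\Fc_k$.
\end{assumption}

This covers $v(k)=g_k(x_l(k))$ and $x_l(k+1)=f_k(x_l(k),y(k),u_l(k))$ for arbitrary
measurable $f_k$ and $g_k$, whenever $\{u_m\}$ is i.i.d.\ standard Gaussian and
independent of $\{u_l\}$ and the initial state.

Let $N$ be even, let the data be $y(2-\tau),\dots,y(N+1)$, and let $\|\{y\}\|^2$ be their
sum of squares. Put $\varphi(k)=(y(k),\dots,y(k-\tau+1))$. With sums over
$k=1,\dots,N$, define the LSAR fit with unit ridge penalty by
\[
 G=I+\sum\varphi(k)\varphi(k)^T,\qquad
 \mathbf B=\sum y(k+1)\varphi(k)^TG^{-1},\qquad
 \hat\Sigma=\frac1N\Big(\sum y(k+1)y(k+1)^T-\mathbf BG\mathbf B^T\Big).
\]
Let $B_0$ and $\Omega$ be the leading $n_m\times n_m$ blocks of $\mathbf B$ and
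$NG^{-1}$. For $\delta\in(0,1)$, set
\begin{gather*}
 \eta=\frac{2\big(\sqrt{n_m}+\sqrt{\log(8/\delta)}\big)}{\sqrt N},\qquad
 \beta=(1+\alpha)\sqrt{\tau+1}\,\|\{y\}\|+2\sqrt N,\\
 s=1-2\eta-\frac{1+8n_m(\tau+1)\log(1+\beta^2)+16\log(4\cdot5^{n_m}/\delta)}{N}.
\end{gather*}

\begin{theorem}[The LSAR fit bounds its own error]\label{th:data1}
Under Assumption~\ref{as:gen}, with probability at least $1-\delta$, either $s\le0$ or
\[
 A_{11}=B_0+(\hat\Sigma/s-I)^{1/2}\,\Gamma\,(I-s\Omega)^{1/2}
 \qquad\text{for some }\|\Gamma\|\le1,
\]
and in the latter case both matrices under the roots are positive semidefinite.
\end{theorem}
\begin{proof}
We may assume $\eta<1/2$, since otherwise $s\le0$. Let $U=[U_0\ U_1]$ have rows
$(u_m(k),u_m(k-1))$, and let $Z$ have rows
\[
 \zeta(k)=\big(v(k),\ y(k)-u_m(k-1),\ y(k-1),\dots,y(k-\tau+1)\big),\qquad k=1,\dots,N.
\]
Note that $\zeta(k)$ is $\Fc_{k-1}$-measurable. We use facts (F1)--(F3) of the appendix.

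The odd rows of $U$ form a standard Gaussian matrix, and so do the even rows. By (F1)
with $t^2=2\log(8/\delta)$, we have $N(1-2\eta)I\preceq U^TU\preceq4NI$ with probability
at least $1-\delta/2$. The matrix $Z+[U\ \ 0]$ has rows
$(y(k+1)-A_{11}y(k),\varphi(k))$, so on this event $\|Z\|\le\beta$.

Apply (F2) to $U_0w$ and $U_1w$ for each $w$ in the first net of (F3). With probability
at least $1-\delta/2$,
\[
 \mu:=\|(I+Z^TZ)^{-1/2}Z^TU\|^2\le8\log\det(I+Z^TZ)+16\log(4\cdot5^{n_m}/\delta).
\]
On both events, $N(1-2\eta)-1-\mu\ge Ns$.

Fix $a,b\in\R^{n_m}$. Completing the square shows that
\begin{equation}\label{eq:J}
 N(b^T\hat\Sigma b+a^T\Omega^{-1}a)
 =\min_f\Big\{\sum\big(b^Ty(k+1)+f^T\varphi(k)\big)^2+\|f\|^2\Big\},
\end{equation}
where $f=(a-B_0^Tb,\ f')$ and $f'$ is free. Put $\Delta=A_{11}-B_0$,
$g=(b,\ a+\Delta^Tb)$ and $\vartheta=(g,f')$. By the dynamics, the sum in~\eqref{eq:J}
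equals $\|Ug+Z\vartheta\|^2$. Also, $\|f\|^2\ge\|\vartheta\|^2-\|g\|^2$. Minimizing over
all $\vartheta$ gives
\[
 \|Ug+Z\vartheta\|^2+\|\vartheta\|^2\ge\|Ug\|^2-\mu\|g\|^2 .
\]
Therefore $b^T\hat\Sigma b+a^T\Omega^{-1}a\ge s\|g\|^2$ for all $a$ and $b$. If $s>0$,
Lemma~\ref{le:alg} with $X_1=\hat\Sigma/s$ and $X_0=(s\Omega)^{-1}$ completes the proof.
\end{proof}

In the setting of Theorem~\ref{th:ball}, $(B_0,\hat\Sigma,\Omega,s)$ converges almost
surely to $(\hat A_0,\Sigma,\Sigma^{-1},1)$ as first $N$ and then $\tau$ grow. The center
and radii above thus converge to those of $\mathcal B$. This limit cannot be improved.
Every point of $\mathcal B$ of norm at most $\alpha$ yields the same law, so any
confidence set of level $1-\delta$ contains it with probability at least $1-\delta$.

\subsection{A confidence set under a gain bound}

For the class $\Nc$, we insert the sample covariances
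$\hat R_k=\frac1N\sum_{t=1}^Ny(t+k)y(t)^T$ in~\eqref{eq:sdp}.

\begin{theorem}[Validity and near optimality]\label{th:data2}
Let the true network belong to $\Nc$, and let $N\ge2$. There are an absolute constant
$c_0\ge1$ and a constant $c_1=c_1(\rho,\chi_+)$ with the following properties.
\begin{enumerate}
\item[(i)] Put
\[
 \tau=\Big\lceil\frac{\log N}{2\log(1/\rho)}\Big\rceil,\qquad
 \eps_N=\frac{c_0\chi_+}{(1-\rho)^2}\sqrt{\frac{n_m+\log((\tau+1)/\delta)}{N}} .
\]
If $\eps_N\le1/(10\kappa)$, then
$\Ic(0)\subseteq\Sc_\tau(\hat R,2\kappa\eps_N)\subseteq\Ic(5\kappa\eps_N)$ with
probability at least $1-\delta$.
\item[(ii)] Let $0<\eps\le1/2$. Any confidence set for $A_{11}$ that uses $N_0$
consecutive samples and has level $1-\delta$ on $\Nc$ contains each given point of
$\Ic(\eps)$ with probability at least
$1-\delta-c_1\sqrt{n_mN_0}\,\eps\log(1/\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
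(i) The covariance of the stacked data has norm at most
$\|\Phi\|_\infty\le\sigma^2\chi_+/(1-\rho)^2$. For unit vectors $a$ and $b$,
$a^T\hat R_kb$ is a quadratic form in the data whose matrix has spectral norm $1/N$ and
Frobenius norm $1/\sqrt N$. Apply (F4), with a union bound over $k\le\tau$ and over pairs
from the second net of (F3). For $c_0$ large enough, this gives
$\|\hat R_k-R_k\|\le\eps_N\sigma^2$ for all $k\le\tau$ with probability at least
$1-\delta$. Since $\kappa\rho^\tau\le\kappa/\sqrt N\le\eps_N$,
Theorem~\ref{th:convex}(ii) applies.

(ii) Take a network that realizes the given point. By~\eqref{eq:cov}, $\sigma'^2/\sigma^2$
lies in $[1/(2\kappa),2\kappa]$, and
\[
 \|R'_k-R_k\|\le\min\{\eps\sigma'^2,\ \kappa(\sigma^2+\sigma'^2)\rho^{|k|}\}.
\]
Summing over $k$, the covariances $\Xi,\Xi'$ of $N_0$ samples satisfy
$\|\Xi'-\Xi\|\le c_2\sigma^2\eps\log(1/\eps)$, with $c_2=c_2(\rho,\chi_+)$.

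On the circle, $Y=(I-\lambda A)^{-1}$ satisfies $Y+Y^*-I=Y(I-AA^T)Y^*\succeq0$. Thus
$H+H^*\succeq I$ and $\Phi\succeq\sigma^2HH^*\succeq\sigma^2I/4$. It follows that
$\Xi\succeq\sigma^2I/4$, and likewise $\Xi'\succeq\sigma'^2I/4$. The two
Kullback--Leibler divergences between the laws add up to
\[
 \tfrac12\tr\big((\Xi'-\Xi)\Xi^{-1}(\Xi'-\Xi)\Xi'^{-1}\big)
 \le16\kappa c_2^2\,n_mN_0\,\eps^2\log^2(1/\eps).
\]
Pinsker's inequality bounds their total variation distance and gives the claim.
\end{proof}

Thus, for fixed $\rho$, $\chi_+$ and $\delta$, a point that the semidefinite program
retains after $N$ samples cannot be reliably excluded by any valid method that uses
$o(N/(n_m^2\log^3N))$ samples. None of these quantities depends on the number of latent
nodes.

\section{Examples}

\begin{example}[A latent common driver]
Let $p$ and $q$ be manifest, let $Q=I$, and take the edges $l_1\to p$, $l_1\to l_2$,
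$l_2\to q$ and $p\to q$ with weights $a$, $b$, $c$ and $w$. The pairs
$(y_p(k),y_q(k+1))$ are i.i.d., so
\[
 \hat A_0(q,p)=w+\frac{abc}{1+a^2},\qquad
 \Sigma=\diag\Big(1+a^2,\ 1+c^2\,\frac{1+a^2+b^2}{1+a^2}\Big).
\]
The radius~\eqref{eq:edge} is $|ac|\sqrt{1+a^2+b^2}/(1+a^2)$. Let $a=b=c=0.25$. For
$w=0$, the AR model reports a false edge of weight $0.015$, and the compatible interval,
about $[-0.048,0.077]$, contains zero. For $w=0.25$, the interval is about
$[0.202,0.327]$. In that case no latent subnetwork of any size can explain the edge away.
\end{example}

\begin{example}[Directed ring network]
The ring studied in~\cite{NZC} has self-loops and edges of weight $0.25$, so
$\|A\|=1/2$. Let all its nodes now receive independent noise of equal variance. By
Theorem~\ref{th:minimax}, $\frac{48}{49}\hat A_0^{(1)}$ is within $1/14$ of $A_{11}$.
Thresholding its entries at $1/8$ therefore recovers the manifest edges exactly, for
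every ring size and every choice of manifest nodes.
\end{example}

\section{Conclusions}

We have determined what Gaussian data reveal about the direct interactions in a linear
network with arbitrarily many noisy latent nodes. With known manifest input variances,
the answer is a matrix ball around the AR estimate. With a common unknown variance and
bounds on the gain and the latent noise, it is a convex set with an exact semidefinite
description. Exactness refers to Gaussian inputs, since other laws can carry more
information~\cite{GZGJS}. Three questions remain open: the exact subset of the ball for
stable latent subnetworks, the rate of convergence in Theorem~\ref{th:convex}(i), and
the compatible set under a gain bound when the manifest inputs are independent with
unequal, unknown variances.

\appendices
\section{Auxiliary results}

\begin{lemma}\label{le:alg}
Let $X_0\succ0$ and $X_1$ be symmetric, and suppose that
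$\|b\|^2+\|a+\Delta^Tb\|^2\le b^TX_1b+a^TX_0a$ for all $a,b$. Then $X_0,X_1\succeq I$,
and $\Delta=(X_1-I)^{1/2}\,\Gamma\,(I-X_0^{-1})^{1/2}$ for some $\|\Gamma\|\le1$.
\end{lemma}
\begin{proof}
Take $a=X_0^{-1}c$ and use $\|a+\Delta^Tb\|^2\ge2c^T(a+\Delta^Tb)-\|c\|^2$. This gives
\[
 2b^T\Delta c\le b^T(X_1-I)b+c^T(I-X_0^{-1})c\qquad\text{for all }b,c .
\]
Both matrices on the right are therefore positive semidefinite. Rescaling $b$ and $c$
gives $|b^T\Delta c|\le\|(X_1-I)^{1/2}b\|\,\|(I-X_0^{-1})^{1/2}c\|$. So $b^T\Delta c$ is
a well-defined bilinear form, of norm at most one, in the two vectors on the right.
Extend it by zero on the orthogonal complements and let $\Gamma$ be its matrix.
\end{proof}

We also use the following standard facts.
\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, the singular values of an
$n\times d$ standard Gaussian matrix, $n\ge d$, are within $\sqrt d+t$ of
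$\sqrt n$~\cite{DS}.
\item[(F2)] Let $\zeta_k$ be $\mathcal G_{k-1}$-measurable vectors. Let $\xi_k$ be
$\mathcal G_k$-measurable, standard Gaussian, and independent of $\mathcal G_{k-1}$. Put
$V=I+\sum_{k\le N}\zeta_k\zeta_k^T$. With probability at least $1-\delta$,
$\|V^{-1/2}\sum_{k\le N}\zeta_k\xi_k\|^2\le\log\det V+2\log(1/\delta)$
\cite[Thm.~1]{APS}.
\item[(F3)] The unit sphere of $\R^d$ has a net of at most $5^d$ points on which
$\|X\|\le2\max_w\|Xw\|$ for every $X$ with $d$ columns. It has a net of at most $9^d$
points on which $\|X\|\le2\max_{a,b}|a^TXb|$ for every $d\times d$ matrix
$X$~\cite[Ch.~4]{Ve}.
\item[(F4)] If $\xi$ is zero-mean Gaussian with covariance $\Xi$, then with probability
at least $1-2e^{-t}$,
$|\xi^TB\xi-\tr(B\Xi)|\le c\|\Xi\|(\|B\|_F\sqrt t+\|B\|t)$, where $c$ is an absolute
constant~\cite[Ch.~6]{Ve}.
\end{enumerate}

\end{document}
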